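# A Short Proof of the Regret and Spamming Bounds for News Dissemination

Claude

*Autonomous unpublished manuscript*

## Abstract

A news item of unknown topic is pushed to one user after another, and Stochastic Gradient Descent (SGD) learns the topic from their feedback. For this process Su gave an $O(\sqrt T)$ bound on training regret, and $O(\log T)$ bounds on expected regret and expected spamming loss. We prove all three in about a page, with explicit constants and for every topic vector. The simplification comes from a pointwise inequality: the spamming loss of an estimate is at most one eighth of its squared error.

## 1 Introduction

A service that pushes fresh news must choose its readers before it knows what the news is about. Their reactions reveal the topic, but every uninterested reader has been spammed. One would like a guarantee that a good learner is also a light spammer.

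The single-topic problem was studied in [2], which introduced the Greedy-Bayes policy. Su [1] considered news with several topics and logistic feedback, and analyzed SGD. The regret bounds there rest on the gradient descent arguments of [3, 4] and on a curvature estimate computed from volumes of slices of a ball. The spamming bound is the hard part. Its derivation normalizes the topic vector, decomposes both the estimate and the user's offset, differentiates the expected loss, and symmetrizes a double integral over four sign patterns. The uniform positivity of the resulting constant is then assumed. We know of no other proof of this bound. Later, [5] obtained logarithmic expected regret from second moments of the data, but for independent losses on a polytope and without a spamming loss.

In this note we compare both losses with the squared estimation error. The spamming loss lies below a multiple of it by the polarization identity, and the expected excess training loss lies above a multiple of it by Taylor's formula. This removes the normalization, the decompositions and the double integral. A second moment replaces the volume computation.

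The telescoping sum in Section 4 is the classical one of [3, 4], and second moments supply the curvature as in [5]. We claim no novelty for these steps, and we prove them in full. The new step is Lemma 3 with its use in Section 5. Its closest relative known to us is the identity $1-u^\top v=\|u-v\|^2/2$ for unit vectors, used for linear bandits in [6].

## 2 The Online Optimization Problem

### 2.1 Problem Description

Let $\mathcal F=\{\theta\in\mathbb R^\tau:\|\theta\|\le H\}$, let $\Pi$ be the Euclidean projection onto $\mathcal F$, and let $h(z)=1/(1+e^{-z})$. The news has an unknown topic vector $\theta^*\in\mathcal F$. A user $x_t$ with feedback $y_t\in\{0,1\}$ defines the negative log likelihood
$$\ell_t(\theta)=\log(1+e^{x_t^\top\theta})-y_t\,x_t^\top\theta .$$

**Algorithm 1 (SGD).** Fix $\theta_1\in\mathcal F$, $\epsilon>0$ and step sizes $\alpha_t>0$. For $t=1,2,\dots$:

1. Select $x_t=\theta_t+\delta_t$, where $\delta_t$ is uniform on $\mathrm{Ball}(0,\epsilon)$ and independent of the past.
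2. Receive $y_t\sim\mathrm{Bernoulli}(h(x_t^\top\theta^*))$.
3. Set $\theta_{t+1}=\Pi(\theta_t-\alpha_tg_t)$, where $g_t=\nabla\ell_t(\theta_t)$.

We write $E_t$ for expectation given the history before step $t$. Put $R_T(u)=\sum_{t=1}^T(\ell_t(\theta_t)-\ell_t(u))$. Following Sections 5 and 6 of [1], the training regret, expected regret and total spamming loss are
$$R_T=\max_{u\in\mathcal F}R_T(u),\qquad ER_T=\max_{u\in\mathcal F}E[R_T(u)],\qquad K_T=\sum_{t=1}^TL_s(\theta_t),$$
where $L_s(\theta)=\max\{0,\,1-2h(\theta^\top\theta^*)\}$.

### 2.2 The Result

Let $G=H+\epsilon$, so that $\|x_t\|\le G$, and set
$$\kappa=h'(GH),\qquad \sigma=\frac{\kappa\,\epsilon^2}{\tau+2}.$$

**Theorem.** *For every $\theta^*\in\mathcal F$ and $T\ge1$:*

*(i) If $\alpha_t=(H/G)\sqrt{2/t}$, then $R_T\le 2GH\sqrt{2T}$ on every run.*

*(ii) If $\alpha_t=1/(\sigma t)$, then $ER_T\le \dfrac{G^2}{2\sigma}(1+\log T)$.*

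*(iii) For any step sizes, $E[K_T]\le \dfrac{ER_T}{4\sigma}$. Hence $E[K_T]=O(\sqrt T)$ in case (i), and $E[K_T]\le\dfrac{G^2}{8\sigma^2}(1+\log T)$ in case (ii).*

Two constants of [1] needed correction. A user near $\theta_t$ may lie outside $\mathcal F$, so gradients are bounded by $G$ rather than $H$. Also, the value of $\sigma$ in Lemma 4 of [1] is proportional to $\epsilon$. This cannot be a strong convexity constant for small $\epsilon$, because at $\theta_t=0$ the expected Hessian is $\frac{\epsilon^2}{4(\tau+2)}I$. Neither correction affects the rates in $T$.

## 3 Properties of the Loss Functions

### 3.1 Lipschitz Continuity and Convexity

**Lemma 1.** *For $u,v\in\mathcal F$ we have $\|\nabla\ell_t(u)\|\le G$ and*
$$\ell_t(v)-\ell_t(u)\ \ge\ \nabla\ell_t(u)^\top(v-u)+\frac\kappa2\big(x_t^\top(v-u)\big)^2 .$$

*Proof.* The gradient is $(h(x_t^\top u)-y_t)x_t$ and the Hessian is $h'(x_t^\top u)\,x_tx_t^\top$. Since $h'(z)=1/(4\cosh^2(z/2))\ge\kappa$ for $|z|\le GH$, Taylor's formula gives the inequality. □

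### 3.2 Curvature in Expectation

**Lemma 2.** *If $v$ is determined by the history before step $t$, then $\kappa\,E_t[(x_t^\top v)^2]\ge\sigma\|v\|^2$.*

*Proof.* By symmetry, $\delta_t$ has mean zero and covariance $\frac1\tau E\|\delta_t\|^2\,I=\frac{\epsilon^2}{\tau+2}I$. Thus $E_t[(x_t^\top v)^2]=(\theta_t^\top v)^2+\frac{\epsilon^2}{\tau+2}\|v\|^2$. □

### 3.3 Spamming Loss

**Lemma 3.** *For every $\theta$, $\;L_s(\theta)\le\frac18\|\theta-\theta^*\|^2$.*

*Proof.* If $\theta^\top\theta^*\ge0$, the left side is zero. Otherwise, since $h(0)=\frac12$ and $h'\le\frac14$,
$$L_s(\theta)\le-\frac{\theta^\top\theta^*}{2}=\frac{\|\theta-\theta^*\|^2-\|\theta+\theta^*\|^2}{8}.\qquad\square$$

## 4 Performance of SGD

Fix $u\in\mathcal F$. Projection does not increase the distance to $u$, so
$$\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2-2\alpha_t\,g_t^\top(\theta_t-u)+\alpha_t^2G^2. \tag{1}$$
By Lemma 1, $g_t^\top(\theta_t-u)\ge\ell_t(\theta_t)-\ell_t(u)+\frac\kappa2(x_t^\top(\theta_t-u))^2$. Insert this in (1), divide by $\alpha_t$ and sum. With the convention $1/\alpha_0=0$, we get
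$$2R_T(u)\le G^2\sum_{t=1}^T\alpha_t+\sum_{t=1}^T\left[\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\|\theta_t-u\|^2-\kappa\big(x_t^\top(\theta_t-u)\big)^2\right]. \tag{2}$$

*Proof of (i).* The steps decrease and $\|\theta_t-u\|\le2H$, so the second term of (2) is at most $4H^2/\alpha_T=2GH\sqrt{2T}$. The first term obeys the same bound, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

*Proof of (ii).* Now $1/\alpha_t-1/\alpha_{t-1}=\sigma$, so each bracket in (2) has nonpositive expectation by Lemma 2. Finally, $\sum_{t\le T}\alpha_t\le(1+\log T)/\sigma$. □

## 5 Bounding Spamming Loss by Regret

*Proof of (iii).* Let $\Delta_t=\ell_t(\theta_t)-\ell_t(\theta^*)$. The law of $y_t$ gives $E_t[\nabla\ell_t(\theta^*)]=0$. Applying Lemmas 1, 2 and 3 in turn,
$$E_t[\Delta_t]\ \ge\ \frac\kappa2E_t\big[(x_t^\top(\theta_t-\theta^*))^2\big]\ \ge\ \frac\sigma2\|\theta_t-\theta^*\|^2\ \ge\ 4\sigma L_s(\theta_t). \tag{3}$$
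Taking expectations and summing gives $ER_T\ge E[R_T(\theta^*)]\ge4\sigma E[K_T]$. □

This completes the proof of the Theorem.

## 6 Variants

Several related claims and conventions appear in [1]. We treat them here for completeness; the proof above uses none of this section. Write $e_t=\theta_t-\theta^*$, $p=h(x_t^\top\theta^*)$ and $q=h(x_t^\top\theta_t)$. With the steps of (ii), inequality (3) gives
$$\sum_{t\le T}E\|e_t\|^2=O(\log T). \tag{4}$$

### 6.1 A Constant Independent of $H$

The constant in (iii) is uniform in $\theta^*$ but depends on $H$. In [1] the normalization is $\|\theta^*\|=1$, and the constant is said to depend only on $\epsilon$, the dimension being fixed. This form also holds.

**Proposition 4.** *If $\theta^*\ne0$, then $E[K_T]\le ER_T/c$, where $c=\frac14E[L_s(\delta_1)]>0$ depends only on $\epsilon\|\theta^*\|$ and $\tau$.*

*Proof.* Given the past and $x_t$, the mean of $\Delta_t$ is $p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. By Pinsker's inequality this is at least $2(q-p)^2$. So it suffices to show $2E_t[(q-p)^2]\ge cL_s(\theta_t)$.

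We may assume $\theta_t=w-a\theta^*$ with $a>0$ and $w\perp\theta^*$, since otherwise $L_s(\theta_t)=0$. Suppose $\delta_t^\top w\ge0$ and $\delta_t^\top\theta^*\le0$. Then $x_t^\top\theta_t\ge0$, so $q\ge\frac12$, while $p\le\min\{h(\theta_t^\top\theta^*),h(\delta_t^\top\theta^*)\}$. Therefore
$$2(q-p)^2\ge\tfrac12L_s(\theta_t)\,L_s(\delta_t)\,\mathbf 1\{\delta_t^\top w\ge0\}.$$
For all other $\delta_t$ the right side is zero, so the inequality always holds. If $w\neq0$, reflection in $w^\perp$ preserves $L_s(\delta_t)$ and the law of $\delta_t$, so the indicator halves the expectation. If $w=0$, the indicator is one. □

### 6.2 Almost Sure Statements

Both parts below use the fact that a nonnegative supermartingale converges almost surely to a finite limit. The first follows the square-root likelihood ratio method, as in [7, Section 4.1.1]. The second follows [8].

**Proposition 5.** *There is an almost surely finite $Z$ such that $K_T\le(R_T+Z)/(4\kappa\sigma)$ for all $T$. In particular, $K_T=O(\sqrt T)$ almost surely in case (i). In case (ii), $\theta_t\to\theta^*$ almost surely.*

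*Proof.* We have $|\sqrt a-\sqrt b|\ge|a-b|/2$ on $[0,1]$, and $|p-q|\ge\kappa|x_t^\top e_t|$. With Lemmas 2 and 3, these give
$$
\begin{aligned}
E_t[e^{-\Delta_t/2}]&=1-\tfrac12E_t\big[(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\big]\\
&\le1-\tfrac14E_t[(p-q)^2]\ \le\ e^{-2\kappa\sigma L_s(\theta_t)} .
\end{aligned}
$$
Hence $M_T=\exp(2\kappa\sigma K_T-R_T(\theta^*)/2)$ is a nonnegative supermartingale. Take $Z=2\log\sup_TM_T$.

Next, $E_t[g_t^\top e_t]\ge E_t[\Delta_t]\ge0$. In case (ii), inequality (1) therefore shows that $\|e_t\|^2+G^2\sum_{s\ge t}\alpha_s^2$ is a nonnegative supermartingale. So $\|e_t\|^2$ converges almost surely. By (4) and bounded convergence, the limit is zero. □

### 6.3 Other Conventions

**Users confined to $\mathcal F$.** Let $\epsilon\le2H$, and draw $x_t$ uniformly from $\mathrm{Ball}(\theta_t,\epsilon)\cap\mathcal F$. This set contains the ball of radius $\epsilon/2$ about $(1-\frac{\epsilon}{2H})\theta_t$, and that ball has probability at least $2^{-\tau}$. Conditioning on it proves Lemma 2 with $2^{-\tau-2}\sigma$ in place of $\sigma$. The Theorem follows with this constant and $G=H$.

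**Averaged SGD.** Use the steps of (ii), fix $0<\gamma<1$, and let $\bar\theta_t$ be the mean of the last $\lceil\gamma t\rceil$ of $\theta_1,\dots,\theta_t$. The iterate $\theta_s$ enters $\bar\theta_t$ only when $s\le t<s/(1-\gamma)$, with weight at most $1/\lceil\gamma s\rceil$. Its total weight is thus at most $1+1/(1-\gamma)$. By Jensen's inequality, (4) also holds for $\bar\theta_t-\theta^*$. Lemma 3 then bounds the expected spamming loss of the averages by $O(\log T)$.

Taylor's formula with $h'\le\frac14$ gives $E_t[\ell_t(\bar\theta_t)-\ell_t(\theta^*)]\le\frac{G^2}8\|\bar\theta_t-\theta^*\|^2$. Moreover, $\theta^*$ is the best fixed comparator in expectation, by Lemma 1 and $E_t[\nabla\ell_t(\theta^*)]=0$. So the expected regret of the averages is also $O(\log T)$.

**Charging the selected user.** Section 2.1 of [1] describes the loss $L_s(x_t)$, whereas its Section 6 analyzes $L_s(\theta_t)$. Use the steps of (ii) and let $r=\|\theta^*\|\ge\epsilon$. The variable $\xi=\epsilon+\delta_t^\top\theta^*/r$ is nonnegative and has a density bounded by some $m=m(\epsilon,\tau)$. Since $-x_t^\top\theta^*\le r(\|e_t\|-\xi)$,
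$$E_t[L_s(x_t)]\le\frac r2E_t\big[\max\{0,\|e_t\|-\xi\}\big]\le\frac{rm}4\|e_t\|^2 .$$
By (4), $\sum_{t\le T}E[L_s(x_t)]=O(\log T)$. The condition on $r$ is needed. If $0<r<\epsilon$, Proposition 5 gives $E[L_s(x_t)]\to E[L_s(\theta^*+\delta_1)]>0$, and the sum grows linearly.

## 7 Conclusion

The three bounds of [1] follow from two inequalities. The telescoping inequality (2) gives $O(\sqrt T)$ training regret and $O(\log T)$ expected regret. The chain (3) turns expected regret into a bound on spamming by passing through the squared estimation error. Since (3) does not use the update rule, it applies to any learner in $\mathcal F$ that selects users in the same way.
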